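# Sharp Local Stabilization of a Nonlinear Kuramoto–Sivashinsky Equation with One Input, One Output, and a First-Order Periodic Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the local stabilization in $H^2$-norm of the hinged Kuramoto–Sivashinsky equation from one Dirichlet boundary input and one Neumann boundary measurement. The known design for this plant excludes two countable sets of anti-diffusion coefficients, at which the linearization is not stabilizable. We show that no value needs to be excluded when the convective nonlinearity is present, and that a continuous time-periodic controller with a scalar state suffices. If zero is not an eigenvalue, any exponential rate can be assigned. This holds even when unstable modes are linearly uncontrollable and unobservable, in which case the estimate involves the square root of the initial norm. If zero is an eigenvalue, the state decays like $1/t$. No control that keeps the state small can improve either the square root or the rate $1/t$.

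**Index Terms.** Kuramoto–Sivashinsky PDE, output feedback, critical parameters, time-periodic control, optimal decay rate.

## I. Introduction

The Kuramoto–Sivashinsky equation (KSE) is a fourth-order parabolic model of flame fronts and thin films. With a single boundary input, its linearization loses controllability at countably many values of the anti-diffusion coefficient $\lambda$ [2], [3]. The single-input Fredholm designs of [4], [5] exclude such values. Bhan, Krstic and Shi [6] cover them by state feedback with two inputs, and prove that the linearized plant needs both. Related results include regional stabilization by modal decomposition [7] and observer-based stabilization with in-domain actuators and sensors [8].

Our starting point is Theorem 1 of Lhachemi [1]. For a Dirichlet input and a Neumann output, it gives local exponential stabilization in $H^2$-norm by an observer of sufficiently large order, provided that $\lambda\notin\Lambda=\Lambda_1\cup\Lambda_2$, where
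$$\Lambda_1=\{m^2\pi^2: m\ge1\},\qquad \Lambda_2=\{(n^2+m^2)\pi^2: 1\le n<m\}$$
with $n,m$ integers. For $\lambda\in\Lambda_1\setminus\Lambda_2$, [1] changes the actuator. For $\lambda\in\Lambda_2$, it adds a second actuator and a second sensor.

We keep the original actuator and sensor and settle the local problem for every $\lambda>0$. If the nonlinear term is present, a time-periodic controller of order one achieves the following bounds, up to a constant, for any prescribed $\delta>0$ and small $r_0=\|z_0\|_{H^2}$.

| | $\lambda\notin\Lambda_2$ | $\lambda\in\Lambda_2$ |
|---|---|---|
| $\lambda\notin\Lambda_1$ | $e^{-\delta t}r_0$ | $e^{-\delta t}r_0^{1/2}$ |
| $\lambda\in\Lambda_1$ | $e^{-\delta t}r_0+\frac{r_0}{1+tr_0}$ | $e^{-\delta t}r_0^{1/2}+\frac{r_0}{1+tr_0}$ |

The exponent $1/2$ and the rate $1/t$ are optimal among controls that keep the state small. Unlike the controller of [1], ours is neither linear nor time-invariant.

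Several ideas come from work on the Korteweg–de Vries equation. Recovering uncontrollable directions by a power series expansion is due to Coron and Crépeau [9]; see also [10]. Coron, Rivas and Xiang [11] turned it into periodic state feedback with square-root amplitudes, which is the closest precedent for our design. Frequency analysis of a quadratic drift appears in [12], [13], and for parabolic equations in [14]. Alternating observation and actuation follows Coron [15] and the generalized holds of [16]. The main new steps are to determine the sign of the drift at every critical value, and to show that the hidden modes always appear in the output at second order.

Section II constructs the controller and proves the stability result. Section III proves its optimality. Two examples are given in Section IV, and Section V concludes. One sign computation is deferred to the Appendix.

**Notation.** The inner product of $L^2(0,1)$ is $\langle\cdot,\cdot\rangle$. The space $\mathcal H=H^2(0,1)\cap H_0^1(0,1)$ carries the norm $\|f\|=\|f''\|_{L^2}$, which is equivalent to the $H^2$-norm. For compactly supported $f$ we write $\hat f(s)=\int e^{-st}f(t)\,dt$. Positive constants $c,C$ may change from line to line.

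## II. Control design for an arbitrary anti-diffusion coefficient

### A. Problem setting and spectral reduction

For $\lambda>0$ and $\mu\in\mathbb R$, the plant is
$$\begin{aligned}&z_t+z_{xxxx}+\lambda z_{xx}+\mu zz_x=0,\qquad x\in(0,1),\\&z(t,0)=u(t),\qquad z(t,1)=z_{xx}(t,0)=z_{xx}(t,1)=0,\\&z(0,\cdot)=z_0,\qquad y(t)=z_x(t,1).\end{aligned}\tag{1}$$
The operator $\mathcal Af=-f''''-\lambda f''$, with $f=f''=0$ at both ends, has eigenfunctions $\phi_k=\sqrt2\sin(k\pi x)$ and eigenvalues $\sigma_k=-k^4\pi^4+\lambda k^2\pi^2$. Let $S(t)$ be its semigroup, and set
$$\mathcal N(f,g)=-\tfrac\mu2(fg)',\qquad \beta_k=-\frac{\sqrt2\,\sigma_k}{k\pi},\qquad c_k=\phi_k'(1)\ne0 .$$
For $z_0\in\mathcal H$ and $u\in C^1$ with $u(0)=0$, solutions are defined through $w=z-(1-x)u\in C([0,\tau];\mathcal H)$ by
$$w(t)=S(t)z_0+\int_0^tS(t-t')\big[\mathcal N(z,z)-(1-x)\dot u\big](t')\,dt' .\tag{2}$$
The map $\mathcal N:H^2\times H^2\to L^2$ is bounded, and $\|S(t)\|_{L^2\to\mathcal H}\le Ct^{-1/2}$ on $(0,\tau]$. Hence solutions are unique. By the implicit function theorem, for each $\tau$ the map $(z_0,u)\mapsto z\in C([0,\tau];H^2)$ is defined and analytic near the origin. The coefficients $z_k=\langle z,\phi_k\rangle$ satisfy
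$$\dot z_k=\sigma_kz_k+\beta_ku+\tfrac\mu2\langle z^2,\phi_k'\rangle .\tag{3}$$

If $\lambda=m_*^2\pi^2\in\Lambda_1$, then zero is a simple eigenvalue and $\beta_{m_*}=0$. We write $\phi_*=\phi_{m_*}$ and $c_*=c_{m_*}$.

Each representation $\lambda=(n_j^2+m_j^2)\pi^2$ with $1\le n_j<m_j$ gives a double eigenvalue $\nu_j=n_j^2m_j^2\pi^4$. We order them as $0<\nu_1<\dots<\nu_d$, with $d=0$ if $\lambda\notin\Lambda_2$. All other eigenvalues are simple. The eigenspace of $\nu_j$ contains
$$\chi_j=m_j\phi_{m_j}-n_j\phi_{n_j},\qquad \psi_j=\frac{\sin n_j\pi(1-x)}{n_j}-\frac{\sin m_j\pi(1-x)}{m_j}.\tag{4}$$
The input does not appear in the equation of $\langle z,\chi_j\rangle$, and $\psi_j'(1)=0$. These are the linearly uncontrollable and unobservable directions, respectively.

### B. Controller architecture

Fix $\delta>0$ and $N$ such that $\sigma_k\le-3\delta$ for $k>N$. Let $\Pi$ be the orthogonal projection onto $E=\operatorname{span}\{\phi_k:k\le N,\ \sigma_k\ne0\}$. The controller has a scalar state $\eta$ and reads
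$$\dot\eta=\ell(t)y-k_0(t)\operatorname{sgn}(\eta)|\eta|^{1/2},\qquad u=K(t,\eta),\qquad\eta(0)=0.\tag{5}$$
Here $\ell$, $k_0\ge0$ and $K$ are continuous and $T$-periodic in $t$, and $K(t,0)=0$.

A period consists of finitely many *stages* followed by a pause. A stage of length $\tau$ has three parts, in its own time variable:

- On $[0,1]$ only $\ell$ is active, so that $\eta(1)=\int_0^1\ell y\,dt$.
- On $[1,\tau-1]$ only $K$ is active, and $K(\cdot,\eta)\in C_c^\infty(1,\tau-1)$.
- On $[\tau-1,\tau]$ only $k_0$ is active, with $\int k_0=2$. This returns any $|\eta|\le1$ to zero.

The closed loop is therefore a succession of open-loop problems (2). Filters and inputs are built from the following version of the moment method [17], obtained by the Gevrey construction of [18]. Let $\Sigma=\{\sigma_k\}_{k\ge1}\cup\{\sigma_k+\sigma_l\}_{k,l\ge1}$.

**Lemma 1.** *For each $\nu\in\mathbb R$ there is a real $f_\nu\in C_c^\infty(0,1)$ such that $\hat f_\nu(\nu)=1$ and $\hat f_\nu$ has a zero of order at least three at every point of $\Sigma\setminus\{\nu\}$.*

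**Proof.** The set $\Sigma$ has $O(r^{1/2})$ points in $[-r,r]$. Hence
$$\Phi(s)=\prod_{\nu'\in\Sigma\setminus\{\nu\}}\Big(1-\frac{s-\nu}{\nu'-\nu}\Big)^3=\sum_j\Phi_js^j$$
is entire of order at most $1/2$, and $\Phi_j=O(j^{-7j/4})$. Take a Gevrey function $g\ge0$, compactly supported in $(0,1)$, with $|g^{(j)}|\le C^{j+1}j^{3j/2}$ and $\hat g(\nu)=1$. The series $f_\nu=\sum_j\Phi_jg^{(j)}$ converges with all its derivatives, and $\hat f_\nu=\Phi\hat g$. ∎

The filter $\ell_\nu(t)=e^{-\nu}f_\nu(1-t)$ thus satisfies
$$\int_0^1\ell_\nu e^{\nu t}dt=1,\qquad\int_0^1\ell_\nu\,t^ie^{\nu't}dt=0\quad(i\le2,\ \nu'\in\Sigma\setminus\{\nu\}).\tag{6}$$

### C. Second-order effect of the input

Put $\lambda_0=\lambda/\pi^2$ and
$$P(k)=k^4-\lambda_0k^2,\qquad g_s(k)=\frac{k(k^2-\lambda_0)}{s+P(k)},\qquad G_s=\frac2\pi\sum_{k\ge1}g_s(k)\sin(k\pi x).$$
By (3), $G_s$ is the linearized input-to-state transfer function evaluated at $\pi^4s$. If $\lambda_0=n^2+m^2$ with integers $0\le n<m$, define for $\omega\neq0$
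$$q(\omega)=\int_0^1|G_s|^2\,(m^2\cos m\pi x-n^2\cos n\pi x)\,dx,\qquad s=\tfrac12n^2m^2+i\omega.\tag{7}$$
The case $n=0$ corresponds to $\Lambda_1$.

**Lemma 2.**

1. *As $|\omega|\to\infty$, $q(\omega)/\|G_s\|_{L^2}^2\to m^2-n^2>0$.*
2. *If $n=0$, there is $c>0$ such that $q(\omega)\ge c\|G_s\|_{L^2}^2$ for all $\omega\ne0$.*
3. *If $n\ge1$, then $q(\omega)<0$ for some $\omega\ne0$.*

**Proof.** Parseval's identity gives, for integers $j\ge0$,
$$\pi^2\int_0^1|G_s|^2\cos j\pi x\,dx=\sum_{k\in\mathbb Z}g_s(k)\overline{g_s(k-j)}=\sum_k|g_s(k)|^2-\frac12\sum_k|g_s(k)-g_s(k-j)|^2.\tag{8}$$

*Item 1.* For large $R=|\omega|^{1/4}$ and real $k$, $|s+P(k)|$ is comparable to $R^4+k^4$. Hence $\sum|g_s(k)|^2\ge c/R$ and $|g_s'(k)|\le C/(R^2+k^2)$. The last sum in (8) is therefore $O(R^{-3})$, which proves the claim.

*Item 2.* For $l=k-m$ we have $P(k)+P(l)=2kl(kl+m^2)$, so
$$g_s(k)\overline{g_s(l)}=\frac{(k^2-m^2)(l^2-m^2)}{2(kl+m^2)}\Big[\frac1{s+P(k)}+\frac1{\bar s+P(l)}\Big].$$
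Sum over $k$, shift the index in the second term, and take real parts. This gives
$$\frac{\pi^2}{m^2}q(\omega)=-\sum_{k\in\mathbb Z}\frac{a_kP(k)^2}{\omega^2+P(k)^2},\qquad a_k=\frac{m^2-k^2}{k^4+m^2k^2+m^4}.$$
Since $2ma_k=\frac{2k+m}{k^2+km+m^2}-\frac{2k-m}{k^2-km+m^2}$ telescopes, $\sum_ka_k=0$. Therefore
$$\frac{\pi^2}{m^2}q(\omega)=\sum_k\frac{a_k\omega^2}{\omega^2+P(k)^2}=\int_0^\infty\Big(\sum_{|P(k)|\le r}a_k\Big)\frac{2\omega^2r\,dr}{(\omega^2+r^2)^2}.$$

We claim that the inner sum is positive. If $r\ge m^4/4$, it omits only negative terms of a series whose sum is zero. If $r<m^4/4$, its negative terms have $|k|=m+j$ with $0<j<m/8$. The index $m-j$ is then also present, because $|P(m-j)|<P(m+j)$. Moreover $a_{m-j}+a_{m+j}\ge0$, because $(k+m)/(k^4+m^2k^2+m^4)$ decreases for $k\ge m/2$. So the inner sum is at least $a_0>0$.

Thus $q>0$. At $\omega=0$, $G_{i\omega}$ extends continuously and $q(\omega)\to1/\pi^2$. Item 1 and compactness give the uniform bound.

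*Item 3* is proved in the Appendix. ∎

For $u\in C_c^\infty(0,\infty)$, let $Z_u$ be the solution of the linearized plant starting from zero. Call $u$ a *loop* if $\hat u$ has a zero of order at least two at every $\sigma_k$. By (3), $Z_u$ then vanishes outside the smallest interval containing the support of $u$. Define
$$J(u_1,u_2)=Z_{u_2}(\tau)+\int_0^\tau S(\tau-t)\mathcal N(Z_{u_1},Z_{u_1})\,dt.\tag{9}$$

**Lemma 3.** *Assume $\mu\ne0$ if $d\ge1$. For each $e\in E$ there are a loop $u_1$ and a function $u_2$, both in $C_c^\infty(1,\infty)$, such that $\Pi J(u_1,u_2)=S(\tau)e$ for all large $\tau$. If $d=0$, one can take $u_1=0$.*

**Proof.** For $\tau$ beyond the supports,
$$e^{-\sigma_k\tau}\langle J,\phi_k\rangle=\beta_k\hat u_2(\sigma_k)+\frac\mu2\int_0^\infty e^{-\sigma_kt}\langle Z_{u_1}^2,\phi_k'\rangle\,dt.$$
By Lemma 1, the values of $\hat u_2$ at finitely many distinct eigenvalues are arbitrary. The first term therefore reaches every vector of $E$ orthogonal to $\chi_1,\dots,\chi_d$. It remains to prove that the map $D$ from loops to $\mathbb R^d$ given by
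$$D_j(u)=\frac\mu2\int_0^\infty e^{-\nu_jt}\langle Z_u^2,\chi_j'\rangle\,dt$$
is onto.

Let $q_j$ be the function (7) for $(n_j,m_j)$. By Plancherel's theorem, $D_j(u)$ is a positive multiple of
$$\mu\int_{\mathbb R}q_j(\omega)\,|\hat u(\nu_j/2+i\pi^4\omega)|^2d\omega .$$
Take a nonzero loop $f$ from Lemma 1. Its convolution with $R^{-1/2}e^{\nu_jt/2}\cos(\pi^4\omega_0t)\mathbf 1_{[0,R]}(t)$ is again a loop. As $R\to\infty$, the integral above converges to a positive multiple of $q_j(\omega_0)|\hat f(\nu_j/2+i\pi^4\omega_0)|^2$. Indeed, $q_j|\hat f|^2$ is even, continuous and bounded, because $Z_f$ has compact support. The zeros of $\hat f$ are isolated, so items 1 and 3 of Lemma 2 provide loops $f_j^\pm$ with $\pm D_j(f_j^\pm)>0$.

A delay $t_0$ multiplies $D_j$ by $e^{-\nu_jt_0}$. We may thus place these $2d$ loops in disjoint subintervals of some $(1,T_0)$. Let $\mathcal F$ consist of their delays by $iT_0$, $i=0,1,\dots$

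Suppose that the convex cone generated by $D(\mathcal F)$ is not $\mathbb R^d$. Then $\xi\cdot D\ge0$ on $\mathcal F$ for some $\xi\ne0$. Let $j$ be the smallest index with $\xi_j\ne0$. As $i\to\infty$,
$$e^{\nu_jiT_0}\,\xi\cdot D\big(f_j^\pm(\cdot-iT_0)\big)\to\xi_jD_j(f_j^\pm).$$
One of these limits is negative, a contradiction.

Every vector is therefore a finite sum $\sum\alpha_iD(f_i)$ with $\alpha_i\ge0$ and distinct $f_i\in\mathcal F$. This sum equals $D(\sum\sqrt{\alpha_i}f_i)$, since the $Z_{f_i}$ have disjoint supports. ∎

### D. Second-order effect on the output

**Lemma 4.** *The number $2\nu_j$ is not an eigenvalue of $\mathcal A$. If $\mu\ne0$, then*
$$\gamma_j:=\big[(2\nu_j-\mathcal A)^{-1}\mathcal N(\psi_j,\psi_j)\big]'(1)\ne0.\tag{10}$$

**Proof.** Drop the index $j$, and suppose that $\sigma_k=2\nu$. Then $(k^2-n^2)(m^2-k^2)=n^2m^2$, so $n<k<m$ and
$$m^2(k^2-2n^2)=k^2(k^2-n^2).$$
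Thus $k^2-2n^2$ and $k^2-n^2$ are positive, and their product is a square. After dividing $k$ and $n$ by their greatest common divisor, these two factors are coprime. Hence $k^2-2n^2=r^2$ and $k^2-n^2=t^2$ for positive integers $r,t$. This gives $t^4-n^4=(rk)^2$. It contradicts Fermat's theorem that $X^4-Y^4=Z^2$ has no solution in positive integers [19].

Next, with $\xi=\pi(1-x)$,
$$\frac{\psi^2}2=\text{const}-\frac{\cos2n\xi}{4n^2}-\frac{\cos2m\xi}{4m^2}-\frac{\cos(m-n)\xi-\cos(m+n)\xi}{2nm}.$$
Put $\rho=m/n+n/m$. Applying the resolvent term by term gives
$$\begin{aligned}\gamma&=-\frac\mu{\pi^2}\Big[\frac1{2n^2(6n^2-m^2)}+\frac1{2m^2(6m^2-n^2)}+\frac1{4n^2m^2}\Big(\frac{\rho-2}{3-\rho}-\frac{\rho+2}{3+\rho}\Big)\Big]\\&=\frac{3\mu(\rho^2-4)(4\rho^2-35)}{2\pi^2n^2m^2(49-6\rho^2)(9-\rho^2)}.\end{aligned}$$
This is nonzero because $\rho>2$ is rational. ∎

### E. Reduced model of a stage

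If $\lambda\in\Lambda_1$, then $\phi_*\phi_*'=\frac{m_*\pi}{\sqrt2}\phi_{2m_*}$. Let $\Theta$ be the multiple of $\phi_{2m_*}$ such that $\mathcal A\Theta+\mathcal N(\phi_*,\phi_*)=0$. We consider states
$$\varepsilon p\,\phi_*+\varepsilon^2(p^2\Theta+v),\qquad p\in\mathbb R,\quad v=\sum_kv_k\phi_k\in\mathcal H.\tag{11}$$
If $\lambda\notin\Lambda_1$, we set $p=0$ and $\phi_*=\Theta=0$ throughout.

**Lemma 5.** *Let $z(0)$ be given by (11). The following expansions hold as $\varepsilon\to0$, uniformly for bounded $(p,v)$.*

*(a) Let $u=0$ on $[0,1]$, and let $\nu$ be a nonzero eigenvalue. Then*
$$\begin{aligned}\textstyle\int_0^1\ell_0\,y\,dt&=\varepsilon c_*p+O(\varepsilon^2)\qquad(\lambda\in\Lambda_1),\\\textstyle\int_0^1\ell_\nu\,y\,dt&=\varepsilon^2\textstyle\sum_{\sigma_k=\nu}c_kv_k+O(\varepsilon^3),\\\textstyle\int_0^1\ell_{2\nu_j}\,y\,dt&=\varepsilon^4\Gamma_j(v)+O(\varepsilon^5).\end{aligned}\tag{12}$$
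*Here $\Gamma_j$ is a quadratic form in finitely many $v_k$. If $\Pi v=\sum_{i\le j}h_i\psi_i$, then $\Gamma_j(v)=\gamma_jh_j^2$.*

*(b) Let $u=\varepsilon u_1+\varepsilon^2u_2$, with $u_1,u_2\in C_c^\infty(0,\tau)$ bounded in $C^1$. Assume that $\hat u_1$ has a zero of order at least two at each nonzero eigenvalue. Then $z(\tau)$ has the form (11), with the same $p$ and with $v$ replaced by*
$$S(\tau)v+J(u_1,u_2)+\tfrac\mu2\,p\,\hat u_1(0)\,\phi_*+O(\varepsilon).\tag{13}$$

**Proof.** By analyticity, $z=\sum_{i\ge1}\varepsilon^iz^{(i)}$ in $C([0,\tau];H^2)$, with uniform remainders.

(a) We have $z^{(1)}=p\phi_*$ and $z^{(2)}=p^2\Theta+S(t)v$. The next two terms start from zero and solve
$$\dot z^{(3)}=\mathcal Az^{(3)}+2\mathcal N(z^{(1)},z^{(2)}),\qquad\dot z^{(4)}=\mathcal Az^{(4)}+2\mathcal N(z^{(1)},z^{(3)})+\mathcal N(z^{(2)},z^{(2)}).$$
All terms depend continuously on $v$, so we may take $v$ to be a finite sine sum. Such sums are preserved by $\mathcal N$.

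The time dependence of $z^{(1)},z^{(2)},z^{(3)}$ then involves only $t^ie^{\sigma_kt}$ with $i\le1$. Constants are of this form, since $p\ne0$ only if zero is an eigenvalue. The time dependence of $z^{(4)}$ involves only $t^ie^{\nu't}$ with $i\le2$ and $\nu'\in\Sigma$. By Lemma 4, the exponent $2\nu_j$ arises only from $\mathcal N(S(t)v,S(t)v)$, through the finite sum
$$e^{2\nu_jt}\sum_{\sigma_k+\sigma_l=2\nu_j}v_kv_l\,(2\nu_j-\mathcal A)^{-1}\mathcal N(\phi_k,\phi_l).$$
Now (12) follows from (6). If $\Pi v=\sum_{i\le j}h_i\psi_i$, every mode present in $v$ has eigenvalue at most $\nu_j$. Only the pairs with $\sigma_k=\sigma_l=\nu_j$ contribute, and they give $\gamma_jh_j^2$.

(b) Here $z^{(1)}=p\phi_*+Z_{u_1}$. We have $Z_{u_1}(\tau)=0$, because $\beta_k\hat u_1(\sigma_k)=0$ for all $k$. The function $z^{(2)}(\tau)$ equals $p^2\Theta+S(\tau)v+J$ plus a cross term, whose $k$-th coefficient is
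$$\mu p\,e^{\sigma_k\tau}\langle\hat Z_{u_1}(\sigma_k),\phi_*\phi_k'\rangle .$$
The $l$-th coefficient of $\hat Z_{u_1}(s)$ is $\beta_l\hat u_1(s)/(s-\sigma_l)$. The cross term therefore vanishes when $\sigma_k\ne0$. For $k=m_*$ it equals $\mu p\cdot\frac{m_*\pi}{\sqrt2}\cdot\frac{\sqrt2}{2m_*\pi}\hat u_1(0)=\frac\mu2p\,\hat u_1(0)$. ∎

### F. Local stability result

**Theorem 1.** *Let $\lambda>0$, $\delta>0$ and $\mu\in\mathbb R$, with $\mu\ne0$ if $\lambda\in\Lambda$. Set $\theta=1/2$ if $\lambda\in\Lambda_2$ and $\theta=1$ otherwise. Set $\iota=1$ if $\lambda\in\Lambda_1$ and $\iota=0$ otherwise. There exist a first-order periodic controller (5) and constants $r,M>0$ with the following property. For every $z_0\in\mathcal H$ with $\|z_0\|_{H^2}<r$, the closed loop (1), (5) has a unique global solution, and for all $t\ge0$*
$$\|z(t)\|_{H^2}+|\eta(t)|\le M\Big(e^{-\delta t}\|z_0\|_{H^2}^{\theta}+\iota\,\frac{\|z_0\|_{H^2}}{1+t\|z_0\|_{H^2}}\Big).\tag{14}$$

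**Proof.** *Corrections.* Given $e\in E$, let $(u_1^\pm,u_2^\pm)$ be provided by Lemma 3 for $\mp e$, with supports in $(1,\tau-1)$. The *correction along $e$ with amplitude $a$* is the input
$$u=|a|^{1/2}u_1^\pm+|a|\,u_2^\pm\qquad\text{for }\pm a\ge0.$$
It is continuous in $a$. If $a=\varepsilon^2\tilde a$, then (13) shows that, as $\varepsilon\to0$, it acts by $v\mapsto S(\tau)v+|\tilde a|J(u_1^\pm,u_2^\pm)$. In particular,
$$\Pi v\mapsto S(\tau)(\Pi v-\tilde ae).\tag{15}$$

*The stages.* We list the stages together with their limiting action on $v$, as given by Lemma 5.

1. If $\lambda\in\Lambda_1$, use the filter $\ell_0$ and the input $u=-\frac{2\kappa}\mu|\eta/c_*|f_0(t-1)$, with $\tau=3$. The gain $\kappa\in(0,1)$ is chosen below. The action is $v\mapsto S(3)v-\kappa p|p|\phi_*+\kappa^2p^2J_0$, where $J_0\in\mathcal H$ does not depend on $\kappa$.

2. For each distinct eigenvalue $\nu$ of $\mathcal A|_E$, pick $k$ with $\sigma_k=\nu$. Use the filter $\ell_\nu$ and correct along $\phi_k/c_k$ with $a=\eta$. This cancels $\sum_{\sigma_l=\nu}c_lv_l$, while the other eigenspaces in $E$ evolve freely. After these stages, $\Pi v=\sum_{i\le d}h_i\psi_i$.

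3. For $j=d,d-1,\dots,1$, run two stages with the filter $\ell_{2\nu_j}$ and $a=|\eta/\gamma_j|^{1/2}$. By induction $\Pi v=\sum_{i\le j}h_i\psi_i$, so $\tilde a=|h_j|$. The first stage corrects along $-\psi_j$ and replaces $h_j$ by $e^{\nu_j\tau}(h_j+|h_j|)\ge0$. The sign is now known. The second stage corrects along $\psi_j$ and cancels $h_j$.

Let $T_1$ be the total length of the stages. In steps 2 and 3 we have $|\tilde a|\le C\|\Pi v\|$, and $S(t)$ fixes $\phi_*$. The composition of the limiting actions therefore sends $v$ to
$$-\kappa p|p|\phi_*+\tilde v,\qquad\Pi\tilde v=0,\qquad\|\tilde v\|\le C_0(\|v\|+\kappa^2p^2),\tag{16}$$
where $C_0\ge1$ and $T_1$ do not depend on $\kappa$. Set $\kappa=1/(4C_0)$. End the period with a pause of length $T_2$, so large that
$$C_0e^{-3\delta T_2}\le\varrho/4,\qquad\varrho=e^{-2\delta T},\qquad T=T_1+T_2.$$

The true action of each stage converges to its limit uniformly on bounded sets. The limits are bounded and uniformly continuous on bounded sets, including in step 3, where in general $\tilde a=|\Gamma_j(v)/\gamma_j|^{1/2}$. Hence the true action of a whole period also converges uniformly on bounded sets.

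*Decay at the times $iT$.* Write
$$z(iT)=\mathsf p_i\phi_*+\mathsf p_i^2\Theta+\mathsf v_i,\qquad\mathsf v_i\perp\phi_*,\qquad\varepsilon_i^2=\mathsf p_i^2+\|\mathsf v_i\|.$$
Apply (16) with $\varepsilon=\varepsilon_i$. The pause preserves the $\phi_*$-component of $\tilde v$ and contracts the rest by the factor $e^{-3\delta T_2}$. Since $\mathsf p_{i+1}^2-\mathsf p_i^2=O(\varepsilon_i^3)$, we obtain
$$\begin{aligned}|\mathsf p_{i+1}|&\le|\mathsf p_i|-\kappa\mathsf p_i^2+C_0(\|\mathsf v_i\|+\kappa^2\mathsf p_i^2)+o(\varepsilon_i^2),\\\|\mathsf v_{i+1}\|&\le\tfrac\varrho4(\|\mathsf v_i\|+\kappa^2\mathsf p_i^2)+o(\varepsilon_i^2).\end{aligned}\tag{17}$$
Let $V_i=|\mathsf p_i|+4C_0\|\mathsf v_i\|$. For small $V_i$, (17) gives
$$V_{i+1}\le V_i-\tfrac\kappa2\mathsf p_i^2-2C_0\|\mathsf v_i\|+o(\varepsilon_i^2)\le V_i-cV_i^2.$$
So for small $V_0$ the solution is global, and $V_i\le\bar V_i:=V_0/(1+ciV_0)$.

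The second line of (17) also gives $\|\mathsf v_{i+1}\|\le\frac\varrho2\|\mathsf v_i\|+\mathsf p_i^2$. For small $V_0$ we have $3\bar V_i^2\le4\bar V_{i+1}^2$. By induction,
$$|\mathsf p_i|\le\iota\bar V_i,\qquad\|\mathsf v_i\|\le\varrho^i\|\mathsf v_0\|+4\iota\bar V_i^2.$$

*Intermediate times.* On $[iT,(i+1)T]$,
$$\|z(t)\|_{H^2}+|\eta(t)|\le C\varepsilon_i\le C\big(|\mathsf p_i|+\|\mathsf v_i\|^{1/2}\big).$$
If $\lambda\notin\Lambda_2$, then step 3 is absent and $u_1^\pm=0$. Every input is then $O(|\eta|)$ in $C^1$, and the bound improves to $C\|z(iT)\|\le C(|\mathsf p_i|+\|\mathsf v_i\|)$. Since $V_0\le C\|z_0\|_{H^2}$, the estimate (14) follows. ∎

**Remark 1.** For $\lambda\notin\Lambda$, (14) is the estimate of [1, Thm. 1], now obtained with a controller of order one for every $\lambda$ and $\delta$. The number of modes to be controlled affects only the time-dependent gains and the period.

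## III. Performance limits in the case $\lambda\in\Lambda$

In this section, a *trajectory* is any pair $z\in C([0,\infty);L^2)$, $u\in L^2_{\rm loc}[0,\infty)$ satisfying (3). The results therefore apply to open-loop controls and to state feedback alike.

**Theorem 2.**

1. *If $\mu=0$ and $\lambda\in\Lambda$, there are arbitrarily small $z_0\in\mathcal H$ from which no trajectory tends to zero.*
2. *If $\mu\ne0$ and $\lambda\in\Lambda_2$, there is $c>0$ such that every trajectory from $z_0=\epsilon\chi_1$ satisfies $\sup_t\|z(t)\|_{L^2}\ge c|\epsilon|^{1/2}$.*
3. *If $\mu\ne0$ and $\lambda\in\Lambda_1$, there are $r_*,c>0$ such that every trajectory from $z_0=p_0\phi_*$, with $\mu p_0>0$ and $\sup_t\|z(t)\|_{L^2}\le r_*$, satisfies*
$$\limsup_{t\to\infty}\ t\,\|z(t)\|_{L^2}\ge c.$$

**Proof.** *Items 1 and 2.* If $\mu=0$, then $\langle z,\phi_*\rangle$ is constant for $\lambda\in\Lambda_1$, and $\langle z,\chi_1\rangle$ grows like $e^{\nu_1t}$ for $\lambda\in\Lambda_2$. This proves item 1. For $\lambda\in\Lambda_2$ and any $\mu$,
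$$\tfrac d{dt}\langle z,\chi_1\rangle=\nu_1\langle z,\chi_1\rangle+\tfrac\mu2\langle z^2,\chi_1'\rangle .$$
A bounded trajectory thus satisfies $\langle z_0,\chi_1\rangle=-\frac\mu2\int_0^\infty e^{-\nu_1t}\langle z^2,\chi_1'\rangle dt$. This proves item 2.

*Item 3.* Changing $z$ into $-z$, we may assume $\mu>0$. Write $z=p\phi_*+v$ with $v\perp\phi_*$, and let $r_k=\frac\mu2\langle z^2,\phi_k'\rangle$. For $t<0$, set $p=p_0$ and let $v$, $u$ and $r_k$ be zero. On the whole real line,
$$\dot p=\tfrac\mu2\langle v^2,\phi_*'\rangle+\mu p\langle v,\phi_*\phi_*'\rangle.\tag{18}$$
For $\alpha>0$ and $\tau\in\mathbb R$, put $\zeta(t)=\sqrt\alpha\,e^{-\alpha|t-\tau|}$ and $\mathbb E[f]=\int\zeta^2f\,dt$. Note that $\mathbb E[1]=1$. For $k\ne m_*$,
$$(\zeta z_k)'-\sigma_k\zeta z_k=\beta_k\zeta u+F_k,\qquad F_k=\zeta'z_k+\zeta r_k.$$
This equation shows that $\zeta u\in H^{-1}(\mathbb R)$, so its Fourier transform is a function.

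Solving by Fourier transform in time gives $\zeta v=v^a+v^b$. The transform of $v^a$ is that of $\zeta u$ multiplied by $G_{i\omega/\pi^4}$. The transform of the $k$-th coefficient of $v^b$ is that of $F_k$ divided by $i\omega-\sigma_k$. Since $|r_k|\le Ck\|z\|_{L^2}^2$,
$$\int\|v^b\|_{L^2}^2dt\le\sum_{k\ne m_*}\sigma_k^{-2}\int F_k^2\,dt\le C\,\mathbb E\big[\alpha^2\|v\|_{L^2}^2+\|z\|_{L^2}^4\big].$$
Item 2 of Lemma 2 and Plancherel's theorem give $\int\langle(v^a)^2,\phi_*'\rangle dt\ge c\int\|v^a\|_{L^2}^2dt$. By Young's inequality,
$$\mathbb E\big[\langle v^2,\phi_*'\rangle\big]\ge c\,\mathbb E\big[\|v\|_{L^2}^2\big]-C\int\|v^b\|_{L^2}^2dt,$$
with constants independent of $\alpha$, $\tau$ and the trajectory. Moreover $\|z\|_{L^2}^4\le r_*^2(p^2+\|v\|_{L^2}^2)$. Fix $\alpha$ small. For small $r_*$, (18) then yields
$$\mathbb E[\dot p]\ge c\,\mathbb E\big[\|v\|_{L^2}^2\big]-C_1\mathbb E[p^2].\tag{19}$$

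Let $W(\tau)=\mathbb E[p]$, so that $W'=\mathbb E[\dot p]$. Integration by parts on each side of $\tau$, the Cauchy–Schwarz inequality and (18) give
$$\mathbb E[p^2]-W^2\le\mathbb E\big[(p-p(\tau))^2\big]\le\alpha^{-2}\mathbb E[\dot p^2]\le C\alpha^{-2}r_*^2\,\mathbb E\big[\|v\|_{L^2}^2\big].$$
After decreasing $r_*$, (19) becomes $W'\ge-C_1W^2$ on $\mathbb R$.

Since $W(\tau)\to p_0>0$ as $\tau\to-\infty$, we have $W(\tau_0)>0$ for some $\tau_0$. Hence $W(\tau)\ge[W(\tau_0)^{-1}+C_1(\tau-\tau_0)]^{-1}$ for $\tau\ge\tau_0$. As $p$ is bounded and the weight decays exponentially away from $\tau$,
$$\limsup_{t\to\infty}t|p(t)|\ge\limsup_{\tau\to\infty}\tau W(\tau)\ge1/C_1.$$
This proves item 3. ∎

**Remark 2.** Together, the two theorems show that (1) is locally asymptotically stabilizable if and only if $\mu\ne0$ or $\lambda\notin\Lambda$. For $\mu\ne0$, local stability with exponential convergence can be achieved if and only if $\lambda\notin\Lambda_1$.

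## IV. Illustration

Take $\mu=1$ and $\lambda=25$, for which [1] uses an observer of order five with $\delta=0.5$. Here $\sigma_2\approx-571.6$, so $N=1$ is admissible for every $\delta\le190$. A period of (5) consists of one stage and a pause.

Now take $\mu=1$ and $\lambda=5\pi^2$, for which [1] uses two inputs and two outputs. We have $\sigma_1=\sigma_2=4\pi^4$ and $\sigma_3=-36\pi^4$, so $N=2$ is admissible for $\delta\le12\pi^4$. The formulas of the Appendix give $q(0)\approx-1.21$, and Lemma 4 gives $\gamma_1=-135/(506\pi^2)$. A period consists of three stages and a pause.

## V. Conclusion

One Dirichlet input, one Neumann output and a scalar periodic controller locally stabilize the nonlinear KSE for every $\lambda>0$. Double unstable eigenvalues cost a square root in the dependence on the initial state, but do not limit the exponential rate. A zero eigenvalue limits the decay to $1/t$. We have not estimated the size of the basin of attraction or the sensitivity to measurement noise.

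## Appendix: Proof of Lemma 2, item 3

### A. Closed form of $q$

Set $L=\sqrt{nm}$, $m'=m/L$, $n'=n/L$, $\rho=m'^2+n'^2>2$ and $\Delta=m'^2-n'^2=\sqrt{\rho^2-4}$. In this Appendix, $s$ stands for the rescaled variable $s/L^4$, so that $\operatorname{Re}s=1/2$. We also redefine $P$ and introduce $Y$ by
$$P(\zeta)=\zeta^4-\rho\zeta^2,\qquad Y(\zeta)=\frac{\zeta^3}{P(\zeta)+1}.$$
Let $A=a^2$ and $B=b^2$ satisfy $A+B=\rho$ and $AB=s$. By partial fractions, the transfer function is
$$G=\frac{BS_a-AS_b}{B-A},\qquad S_\kappa(x)=\frac{\sin\pi L\kappa(1-x)}{\sin\pi L\kappa}.$$
Two integrations by parts give
$$\int_0^1\cos\big(\pi L\zeta(1-x)\big)(m^2\cos m\pi x-n^2\cos n\pi x)\,dx=\frac{L\Delta}\pi Y(\zeta)\sin\pi L\zeta .$$
Put $C_\kappa=\cot\pi L\kappa$, $w_a=B$ and $w_b=-A$. Expanding $|G|^2$ yields $q=\frac{L\Delta}{\pi|B-A|^2}Q$, where
$$Q=-\operatorname{Re}(F_aC_a+F_bC_b),\qquad F_\kappa=w_\kappa\sum_{\kappa'\in\{a,b\}}\bar w_{\kappa'}\big[Y(\kappa+\bar\kappa')+Y(\kappa-\bar\kappa')\big].\tag{20}$$
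If $2\operatorname{Re}a$ is a pole of $Y$, the product $Y(2\operatorname{Re}a)\operatorname{Re}C_a$ is understood by continuity. No other pole is met below.

Let $\tilde g(\zeta)=\zeta(\zeta^2-\rho)/(\bar s+P(\zeta))$. Splitting $Y$ into simple fractions gives
$$\Delta F_\kappa=w_\kappa\overline{(B-A)}\sum_\pm\big[m'^2\tilde g(\kappa\pm m')-n'^2\tilde g(\kappa\pm n')\big].$$
Since $\bar s=1+P(\kappa)$,
$$\tilde g(\kappa\pm m')=\frac{\kappa^2\pm2\kappa m'-n'^2}{2\kappa(\kappa^2\pm\kappa m'+m'^2-n'^2)},$$
and likewise with $m'$ and $n'$ exchanged. Adding the four fractions gives
$$F_a=-\frac{B\,\overline{(B-A)}}a\cdot\frac{(s+2)B^2-s-8}{\bar sA^2+(\rho^2-4)(\rho B-4)}.\tag{21}$$
The same formula with $(a,A)$ and $(b,B)$ exchanged gives $F_b$.

### B. The case $n=1$

Take $s=1/2$ and $A<B$. The numbers $L^2A$ and $L^2B$ are the roots of $t^2-(m^2+1)t+m^2/2$. Hence $La\in(1/2,1/\sqrt2)$ and $Lb\in(m,m+1/2)$, so $C_a<0<C_b$.

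Since $\rho\ge5/2$, we have $A<1/4$, $B>9/4$ and $\rho A=A^2+1/2<1$. By (21), $F_a<0$. In the last fraction of $F_b$, the numerator is negative, and the denominator is less than $\rho^2/2-3(\rho^2-4)<0$. Thus $F_b>0$ and $Q<0$. By continuity, $q(\omega)<0$ for small $\omega$.

### C. The case $n\ge2$

Take $s=e^{i\pi/3}$. For $0<\varphi\le15^\circ$, put
$$\vartheta=30^\circ+\frac\varphi2,\qquad h^2=\frac{\sin\varphi}{\sin2\vartheta},\qquad a=h^{1/2}e^{i\vartheta},\qquad b=h^{-1/2}e^{-i\varphi/2}.$$
Then $AB=s$ and $A+B=\sin(60^\circ+2\varphi)/\sqrt{\sin\varphi\sin2\vartheta}$. This sum tends to infinity as $\varphi\to0$, is less than $5/2$ at $9.5^\circ$, and equals $2$ at $15^\circ$. We can therefore choose $\varphi$ with $A+B=\rho$, and with $\varphi<9.5^\circ$ if $m\ge2n$.

The number $h$ increases with $\varphi$, and the angle between $A$ and $B$ is at most $90^\circ$. Hence
$$h^2\le0.268,\qquad\operatorname{Im}A\le\tfrac12,\qquad h\rho\ge1,\qquad h|B-A|\le1.036 .$$

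*Decomposition.* Write (20) as
$$h^{1/2}F_a=R_a-iI_a+U+V,\qquad h^{1/2}F_b=R_b+iI_b+\bar U-\bar V.$$
Here $U=-h^{1/2}B\bar A\,Y(a+\bar b)$ and $V=-h^{1/2}B\bar A\,Y(a-\bar b)$. The real numbers $R_\kappa$ and $I_\kappa$ come from $Y(\kappa+\bar\kappa)$ and $Y(\kappa-\bar\kappa)$, respectively. Whenever $P(\kappa)+P(\kappa')=-1$,
$$P(\kappa+\kappa')+1=2\kappa\kappa'(2\kappa^2+3\kappa\kappa'+2\kappa'^2-\rho).$$
This identity, together with $|Y(it)|\le|t|^3$ for real $t$, gives
$$R_a=\frac{-4\cos^3\vartheta}{\cos\varphi-6h^2\cos^2\vartheta},\qquad I_a=\frac{4\sin^3\vartheta}{\cos\varphi+6h^2\sin^2\vartheta},$$
$$0<R_b\le\tfrac43h^3<0.19,\qquad0<I_b\le8h\sin^3\tfrac\varphi2<0.01,$$
$$2U=ie^{-5i\varphi/2}(1+\Xi),\qquad\Xi=\frac{h(2\cos2\vartheta+ihe^{i\varphi})}{\rho+4i\operatorname{Im}A+3e^{i(30^\circ+\varphi)}}.$$

*Main term.* With $\varphi$ in radians,
$$6h^2\sin^2\vartheta=3\sin\varphi\tan\vartheta\ge(\sqrt3+2\varphi)\sin\varphi .$$
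Also $4\sin^2\vartheta=2-\cos\varphi+\sqrt3\sin\varphi$ and $\varphi\sin\varphi\ge1-\cos\varphi$. Hence $I_a\le\sin\vartheta<0.61$.

The numerator of $\Xi$ has argument in $[0,90^\circ]$. Its denominator has argument in $[0,45^\circ]$ and real part above $4.1$. So $|\Xi|<0.2$ and $\operatorname{Re}(e^{-5i\varphi/2}\Xi)\ge0$. Replacing $(C_a,C_b)$ by $(-i,i)$ in $h^{1/2}Q$ therefore gives
$$I_a+I_b-2\operatorname{Im}U\le-\mathfrak m,\qquad\mathfrak m=\cos\tfrac{5\varphi}2-\sin\vartheta-0.01 .$$

*Errors.* We use $|\cot\zeta\pm i|\le2/(e^{2|\operatorname{Im}\zeta|}-1)$ for $\pm\operatorname{Im}\zeta>0$.

In the last fraction of $F_b$, the numerator has modulus at most $\sqrt{73}+\sqrt7h^2<9.26$. In the denominator, $\bar sB^2$ has argument in $[270^\circ,300^\circ]$, and $\rho A-4=A^2+s-4$ has argument in $[161.8^\circ,170.4^\circ]$. The denominator thus has modulus at least $h^{-2}\sin138.2^\circ>0.66h^{-2}$. It follows that
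$$h^{1/2}|F_b|\le14.6h^3<2.03 .$$
Moreover $|\operatorname{Im}b|=\operatorname{Im}A/(2\operatorname{Re}b)\ge\frac{\sqrt3}4h^{3/2}$. Applying $\xi^2/(e^\xi-1)\le0.65$ with $\xi=\frac{\sqrt3\pi}2Lh^{3/2}$ gives
$$h^{1/2}|F_b|\,|C_b-i|\le\frac{2.6}{nm}.$$

Next, $|U-V|\le h^{1/2}|F_b|+R_b+I_b<2.23$. Hence
$$|-iI_a+U+V|\le I_a+2|U|+|U-V|<4.1 .$$
Finally, $2L\operatorname{Im}a\ge l$, where $l=L/\sqrt\rho=nm/\sqrt{n^2+m^2}$. Altogether,
$$h^{1/2}Q\le-\mathfrak m+\frac{2.6}{nm}+\frac{8.2}{e^{\pi l}-1}+|R_a\operatorname{Re}C_a|.\tag{22}$$

*Pairs with $m\ge2n$ and $nm\ge12$.* Here $\varphi<9.5^\circ$, so $\mathfrak m>0.33$, $h^2<0.1763$ and $|R_a|\le13.5$. Also $l^2\ge3.6$. The positive terms in (22) sum to at most $2.6/12+35.2/(e^{\pi l}-1)<0.31$. Hence $Q<0$.

*Pairs with $m<2n$ and $n\ge4$.* Here $\mathfrak m>0.17$, $nm\ge20$, $l>3.12$ and $\rho<5/2$. Let $\zeta=2\operatorname{Re}a$, so that $\zeta^2\le3h$. We have
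$$\frac{\zeta^3}{(\zeta+m')(\zeta+n')}\le\frac{\zeta^2}4,\qquad\Big|\frac{\sin\pi L\zeta}{(\zeta-m')(\zeta-n')}\Big|\le\frac{2\pi L}{m'-n'}\le2\pi L^2 .$$
Since $R_a=h^{-3/2}Y(\zeta)$ and $|\operatorname{Re}C_a|\le|\sin\pi L\zeta|/(\cosh\pi l-1)$,
$$|R_a\operatorname{Re}C_a|\le\frac{3\pi}2\,\frac{\rho^{3/2}l^2}{\cosh\pi l-1}<0.021 .$$
The positive terms in (22) sum to less than $0.16$. Hence $Q<0$.

*The five remaining pairs.* Direct evaluation of the elementary expressions (20) and (21) gives the following rounded values.

| $(n,m)$ | $La$ | $Lb$ | $F_a$ | $F_b$ | $Q$ |
|---|---|---|---|---|---|
| $(2,3)$ | $1.368+1.009i$ | $3.507-0.394i$ | $-41.07+1.642i$ | $0.938+1.179i$ | $-0.53$ |
| $(2,4)$ | $1.505+1.043i$ | $4.354-0.361i$ | $-11.98+1.319i$ | $0.215+0.693i$ | $-0.74$ |
| $(2,5)$ | $1.584+1.045i$ | $5.261-0.314i$ | $-8.11+1.116i$ | $0.089+0.356i$ | $-0.81$ |
| $(3,4)$ | $1.957+1.471i$ | $4.867-0.591i$ | $-193.0+1.522i$ | $1.324+1.109i$ | $-0.34$ |
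| $(3,5)$ | $2.133+1.541i$ | $5.671-0.580i$ | $-22.29+1.586i$ | $0.576+1.068i$ | $-0.52$ |

In every case $Q<0$, which completes the proof. ∎
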